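# A short proof of the Min Set I facet theorem using switching of set functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Benhamiche, Mahjoub, Perrot and Uchoa that characterizes the facet-defining Min Set I inequalities for the polyhedron of a unitary step monotonically increasing set function. An affine change of variables turns every such inequality into a lower bound on a single variable, for another function of the same class. Validity, both directions of the facet criterion and the dimension of the face then follow together. We also show that the published sufficient condition for Min Set II facets fails as stated, and we prove a corrected version.

*Keywords:* Capacitated network design; Set functions; Polyhedra; Facets; Switching

## 1. Introduction

In network design with unsplittable commodities, the number of modules needed on an arc is a function $f$ of the set of commodities that use the arc. If every commodity fits in one module, an extra commodity requires either zero or one extra module. Benhamiche, Mahjoub, Perrot and Uchoa [1] (see also [2]) study the polyhedron $P_f$ of an arbitrary function with this property. Their main theorem [1, Theorem 5] determines exactly which *Min Set I* inequalities define facets of $P_f$. This note gives a simpler proof of that theorem in its full generality.

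The theorem goes back to the additive case, where Brockmüller et al. [3] introduce the $c$-strong inequalities and characterize those that define facets (see [4, Section 3.2]). Further facets for that case are given by van Hoesel et al. [5] and by Atamtürk and Rajan [6]. More recent work on unsplittable arc sets includes [7,8].

For general $f$, the only proof we know is the one in [1]. It first establishes validity. It then obtains one necessary condition from a dominating inequality, and another by writing the inequality as a sum of valid inequalities. Finally, it obtains sufficiency from the affine independence of three families of points.

**Our contribution.** We replace these four arguments by one observation: *after a change of variables, a tight Min Set I inequality is the nonnegativity constraint $y\ge 0$*. The face of that constraint spans a coordinate subspace, so its dimension is found by counting coordinates. The two conditions of [1] on adding and deleting elements become a single condition, and necessity and sufficiency need no separate treatment. The count also gives the dimension of the face when it is not a facet. No earlier result is used in the proof.

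The ingredients have precedents. Complementing variables is a standard step in deriving arc-set inequalities [4, Section 3]. The idea of moving a vertex to the origin, called *switching*, is borrowed from the work of Barahona and Mahjoub on the cut polytope [9]. When the whole ground set is switched, formula (3) below is the dual rank formula for matroids, which is known to extend to unitary step functions [10,11]. For a general set, it amounts to changing the root in Mossel's correspondence between these functions and height functions on the cube (see [12, Section 1.1]). The final count is the familiar computation of the dimension of an independence system polytope. What we add is the reduction of the facet theorem to that count.

Section 2 contains the proof, followed by an independent correction of the Min Set II theorem [1, Theorem 6]. Section 3 treats the Bin Packing function and gives a counterexample to the uncorrected statement. Section 4 concludes.

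## 2. Set function polyhedra

Let $E=\{1,\dots,n\}$, and let $\mathbb Z^+$ be the set of nonnegative integers. For $S\subseteq E$, write $x^S$ for its incidence vector and $x(S)=\sum_{i\in S}x_i$. Symmetric difference is denoted by $\triangle$.

**Definition 1.** A function $f:2^E\to\mathbb Z^+$ is *unitary step monotonically increasing*, or *unitary step* for short, if $f(\emptyset)=0$ and $f(T\cup\{s\})-f(T)\in\{0,1\}$ for all $T\subseteq E$ and $s\in E\setminus T$. Its polyhedron is

$$P_f=\operatorname{conv}\{(x^T,\,f(T)+k):\ T\subseteq E,\ k\in\mathbb Z^+\}. \tag{1}$$

We call the points listed in (1) the *generators* of $P_f$. The face defined by a valid inequality is the convex hull of the generators that satisfy it with equality. Since $P_f$ contains $[0,1]^n\times[f(E),\infty)$, its facets are its faces of dimension $n$.

### 2.1. Min Set I inequalities

**Theorem 1.** *Let $f$ be a unitary step function, $S\subseteq E$ and $p\in\mathbb R$. The Min Set I inequality*

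$$x(S)\le y+p \tag{2}$$

*is valid for $P_f$ if and only if $p\ge |S|-f(S)$. It defines a facet if and only if*

(i) $p=|S|-f(S)$,

(ii) $f(S\cup\{s\})=f(S)$ *for every* $s\in E\setminus S$,

(iii) $f(S\setminus\{s\})=f(S)-1$ *for every* $s\in S$.

*More precisely, under* (i) *the face has dimension $n-d$, where $d$ is the number of elements $s$ at which* (ii) *or* (iii) *fails.*

**Proof.** *Switching.* Put $p_0=|S|-f(S)$. For $A\subseteq E$, write $T=S\triangle A$ and define

$$g(A)=f(T)-f(S)+|A\cap S|. \tag{3}$$

Then $g(\emptyset)=0$ and, for $s\notin A$,

$$g(A\cup\{s\})-g(A)=\begin{cases} f(T\cup\{s\})-f(T) & \text{if } s\notin S,\\ f(T\setminus\{s\})-f(T)+1 & \text{if } s\in S.\end{cases} \tag{4}$$

Both values lie in $\{0,1\}$, so $g$ is unitary step. Consider the invertible affine change of variables

$$z_i=1-x_i\ \ (i\in S),\qquad z_i=x_i\ \ (i\notin S),\qquad w=y-x(S)+p_0 .$$

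Since $x^T(S)=|S|-|A\cap S|$, it sends $(x^T,f(T)+k)$ to $(x^A,g(A)+k)$. It therefore maps $P_f$ onto $P_g$, and it turns (2) into $w\ge p_0-p$.

*Counting.* The minimum of $w$ on $P_g$ is $0$. Hence (2) is valid exactly when $p\ge p_0$, and it defines a nonempty face exactly when (i) holds. In the new variables, that face is

$$\mathcal F=\operatorname{conv}\{(x^A,0):\ g(A)=0\}.$$

Let $Z=\{s\in E: g(\{s\})=0\}$. The sets $A$ with $g(A)=0$ include $\emptyset$ and the singletons of $Z$, and by monotonicity they are all contained in $Z$. So the affine hull of $\mathcal F$ is the coordinate subspace indexed by $Z$, and $\dim\mathcal F=|Z|$.

By (4) with $A=\emptyset$, an element lies outside $Z$ exactly when (ii) or (iii) fails at it. Thus $\dim\mathcal F=n-d$, and $\mathcal F$ is a facet if and only if $d=0$. □

### 2.2. Min Set II inequalities

This subsection is not needed for Theorem 1. For $S\subseteq E$ and integers $q\ge2$ and $p\ge0$, consider the Min Set II inequality

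$$x(S)\le qy+p. \tag{5}$$

Call a set $T\subseteq S$ *tight* if $|T|=qf(T)+p$. Theorem 6 of [1] asserts that (5) defines a facet under two conditions:

(a) for some integer $r$ with $p\le r\le |S|-1$, every $r$-element subset of $S$ is tight;

(b) for every $s\in E\setminus S$, some tight set $T$ satisfies $f(T\cup\{s\})=f(T)$.

The argument there uses that $S$ itself is tight, which does not follow from (a) and (b). Example 2 below shows that the assertion can fail even when (5) is valid and $r\ge 1$. Under these two assumptions, the missing condition is as follows.

**Theorem 2.** *Let $f$ be a unitary step function. Suppose that* (5) *is valid for $P_f$, and that* (a) *and* (b) *hold with $r\ge1$. Then* (5) *defines a facet if and only if some tight set has cardinality different from $r$.*

**Proof.** Let $\mathcal F$ be the face defined by (5). Every tight set $T$ gives a generator $(x^T,f(T))\in\mathcal F$. Conversely, let $(x^U,y)\in\mathcal F$ be a generator and put $T=U\cap S$. Validity and monotonicity give

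$$|T|\le qf(T)+p\le qy+p=|T|,$$

so $T$ is tight. The values of $x(S)$ at the generators in $\mathcal F$ are therefore exactly the cardinalities of the tight sets.

On $\mathcal F$, the variable $y$ is an affine function of $x$. Hence $\dim\mathcal F=\dim L$, where $L$ is spanned by the differences of the $x$-parts of points of $\mathcal F$. By (b), $L$ contains $x^{\{s\}}$ for every $s\notin S$. By (a), it contains $x^{\{i\}}-x^{\{j\}}$ for all distinct $i,j\in S$: add either $i$ or $j$ to an $(r-1)$-element subset of $S\setminus\{i,j\}$. These vectors span the hyperplane $x(S)=0$. Thus $L=\mathbb R^n$ if and only if $x(S)$ is not constant on $\mathcal F$. □

If $p=0$, the empty set is tight and the extra condition holds automatically. The Branch-and-Cut algorithm of [1] separates Min Set II inequalities only with $p=0$.

## 3. Application to the Bin Packing function

Give each item $i\in E$ a size $D^i$ with $0<D^i\le C$. Let $BP(T)$ be the least number of bins of capacity $C$ that hold the items of $T$. Deleting an item preserves a packing, and a new item can be given a bin of its own, so $BP$ is unitary step.

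By Theorem 1, the inequality $x(S)\le y+|S|-BP(S)$ defines a face of $P_{BP}$. Each item of $S$ whose removal saves a bin contributes one to its dimension. So does each item outside $S$ that can be packed together with $S$ in $BP(S)$ bins. The face is a facet exactly when all items contribute.

The additive case is obtained from $f(T)=\lceil\sum_{i\in T}D^i/C\rceil$. With $c_S=|S|-f(S)$, conditions (ii) and (iii) read $c_{S\cup\{s\}}=c_S+1$ and $c_{S\setminus\{s\}}=c_S$. This is the maximal $c$-strong criterion of Brockmüller et al., as stated in [4].

### 3.1. Examples

**Example 1.** Take the instance of [1] with sizes $12,9,8,7,3,2$ and $C=15$. For $S=\{1,2\}$ we have $BP(S)=2$. Condition (iii) holds, and (ii) fails exactly at items $3$ and $4$. So $x_1+x_2\le y$ defines a face of dimension $4$. For $S=\{1,2,4\}$ we have $BP(S)=3$ and neither condition fails. This recovers the facet $x_1+x_2+x_4\le y$ listed in [1].

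**Example 2.** Take four items of size $1$, with $C=3$ and $S=E$. The Min Set II inequality

$$x_1+x_2+x_3+x_4\le 2y+1$$

is valid, being the average of the valid inequalities $x(E)\le 3y$ and $x(E)\le y+2$. Every triple is tight, so (a) holds with $r=3$, and (b) is vacuous. However, the only generators on the face are the four points $(x^T,1)$ with $|T|=3$. The face has dimension $3$, whereas facets have dimension $4$. This contradicts [1, Theorem 6].

## 4. Concluding remarks

The Min Set I theorem reduces to its case $S=\emptyset$ because unitary step functions are closed under switching. The proof of [1] can be recognized in the new coordinates. Its two necessity arguments are switched copies of each other, and its three families of points are the preimages of the origin and the unit vectors.

The same symmetry pairs other results of [1]. Switching on $S=\{i\}$ exchanges the bounds $x_i\ge0$ and $x_i\le1$, so Theorems 2 and 3 of that paper, which state that these bounds always define facets, follow from each other.

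## References

[1] Benhamiche A, Mahjoub AR, Perrot N, Uchoa E. Unsplittable non-additive capacitated network design using set functions polyhedra. Comput Oper Res 2016;66:105–15.

[2] Benhamiche A, Mahjoub AR, Perrot N, Uchoa E. Capacitated network design using bin-packing. Electron Notes Discret Math 2013;41:479–86.

[3] Brockmüller B, Günlük O, Wolsey LA. Designing private line networks: polyhedral analysis and computation. CORE Discussion Paper 9647, Université Catholique de Louvain; 1996.

[4] Atamtürk A, Günlük O. Multi-commodity multi-facility network design. arXiv:1707.03810.

[5] van Hoesel SPM, Koster AMCA, van de Leensel RLMJ, Savelsbergh MWP. Polyhedral results for the edge capacity polytope. Math Program 2002;92(2):335–58.

[6] Atamtürk A, Rajan D. On splittable and unsplittable flow capacitated network design arc-set polyhedra. Math Program 2002;92(2):315–33.

[7] Chen L, Chen W-K, Yang M-M, Dai Y-H. An exact separation algorithm for unsplittable flow capacitated network design arc-set polyhedron. arXiv:2009.12550.

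[8] Greening LM, Dey SS, Erera AL. Strengthening dual bounds for multicommodity capacitated network design with unsplittable flow constraints. arXiv:2512.25018.

[9] Barahona F, Mahjoub AR. On the cut polytope. Math Program 1986;36:157–73.

[10] Britz T, Heiseldel B, Johnsen T, Mayhew D, Shiromoto K. Generalizations of Wei's duality theorem. arXiv:0910.2099.

[11] Gordon G. On Brylawski's generalized duality. arXiv:1201.1831.

[12] Galvin D. On homomorphisms from the Hamming cube to **Z**. Israel J Math 2003;138:189–213. arXiv:1206.3152.
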